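# Distributed Cooperative Bayesian Learning with Zero Additional Loss

Claude

*Autonomous unpublished manuscript*

We study Yamanishi's hierarchical model of distributed learning, in which $s$ agents sample from their conditional posteriors and a population learner sends back values of a hyperparameter. His strategy is a Gibbs sampler, so it approaches the nondistributed Bayesian strategy as the number of iterations grows. We keep the agents and change the population learner so that the output has exactly the posterior law. The additional logarithmic loss is then zero.

The result holds for compact hyperparameter spaces under boundedness and Lipschitz conditions on the conditional prior. It needs no conjugacy, log-concavity or warm start. For regularly identifiable models, an average of $2+\delta$ rounds and $O(1)$ draws per agent suffices, uniformly in $s$. For every individual training sequence, the expected number of draws per agent is $O(1+V\tau^2)$, where $V$ measures the total dispersion of the agents' draws and $\tau$ is the sub-Gaussian width of the posterior of the hyperparameter. This is $O(s)$ even when the Gibbs sampler needs exponentially many iterations. For bounded one-parameter exponential families of priors, we prove a matching lower bound on every training sequence.

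## 1. INTRODUCTION

### 1.1. Problem Statement

In the hierarchical model of [15], a hyperparameter $\mu$ generates parameters $\theta_1,\dots,\theta_s$, and agent $i$ observes $m$ examples governed by $\theta_i$. Given a value of $\mu$, an agent can run the Gibbs algorithm, that is, draw $\theta_i$ from its conditional posterior. The population learner (p-learner) knows the priors and receives these draws. It sees neither the examples nor their likelihood.

The benchmark is the nondistributed Bayesian strategy (NDB), which draws all the parameters from their joint posterior. A distributed system is judged by its *additional loss*, the amount by which its average logarithmic prediction loss exceeds that of NDB.

We ask whether finitely many Gibbs draws can make this loss zero, and how many are needed. The difficulty is that the posterior of $\mu$ is a product of $s$ integrals, none of which the p-learner can evaluate. It cannot even know with certainty where that posterior is concentrated.

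### 1.2. Previous Work

Yamanishi's strategy HDCB [15] alternates conditional draws of $(\theta_1,\dots,\theta_s)$ and $\mu$. Its guarantees after $N$ iterations are as follows.

(1) For bounded models, the additional loss is at most $C\kappa^sE[\rho_l^{\lfloor N/l\rfloor}]$ [15, Theorem 23]. Here $\kappa>1$, and $1-\rho_l$ is an $l$-step minorization constant.

(2) The dependence of $\rho_l$ on $s$ and on the data is not controlled.

(3) For the hierarchical Gaussian model with $\ell=sm$ examples, variation distance $O((\ln\ell)/\ell)$ is obtained in time $O(\sqrt\ell\ln\ell)$ [15, Theorem 26 and Corollary 27].

The corresponding guarantees in this paper are these.

(1)′ With a Lipschitz condition added, the additional loss is zero.

(2)′ The expected number of draws is bounded explicitly for every training sequence, and the bound cannot be improved in general.

(3)′ For the Gaussian model, distance zero is obtained in two rounds and time $O(\sqrt\ell)$.

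Much more is now known about the Gibbs sampler itself. Gaussian models are analyzed in [12, 13, 16]. The closest general result is due to Ascolani and Zanella [3]. For exponential families of conditional priors, under Bernstein–von Mises conditions, they show that the time to reach a fixed accuracy from a warm start stays bounded in probability as $s\to\infty$. They also discuss how to obtain such a start. Metropolis-within-Gibbs schemes are treated in [2], and log-concave targets in [1].

Chen *et al.* [5] sample log-concave distributions from stochastic gradients, at a cost polylogarithmic in the inverse accuracy. All these results concern approximate sampling. Ours gives an exact sample for the price of a bounded expected number of sweeps, from a cold start, and it also covers multimodal posteriors. Unlike [3], our general theorem requires a compact range for $\mu$.

Exact simulation from unknown distributions is the subject of Bernoulli factories [10]. In particular, Dughmi *et al.* [7] sample exactly from exponential weights on finitely many unknown means. Their cost is polynomial in the inverse temperature and in the number of alternatives.

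Our construction uses four known devices:

- coupling from the past [11];
- its application to independence samplers [6, 9];
- the Poisson auxiliary variables of Zhang and De Sa [17];
- the Poisson product estimator of an exponential (see [4]).

We combine them into a random map that preserves the unknown posterior and is constant with high probability. The lower bound uses the change-of-measure inequality of sequential analysis (see [8]).

### 1.3. Overview of Results

Section 2 defines the exact strategy XDCB. Theorem 7 proves that it has zero additional loss and bounds its cost for every training sequence. Corollary 8 gives the worst-case and average-case consequences. Theorem 9 gives the matching lower bound.

Section 3 treats the unbounded Gaussian model, removes a uniformity assumption, and bounds the arithmetic done by the p-learner. Section 4 lists open problems. Two technical lemmas are proved in the Appendix.

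## 2. HIERARCHICAL MODEL

### 2.1. Model

The hyperparameter has an arbitrary prior $\pi(d\mu)$ on a compact set $\mathcal M\subset\mathbf R^d$, scaled to have diameter at most 1. Given $\mu$, the parameters $\theta_i$ are independent with density $\pi(\theta\mid\mu)$. Agent $i$ observes a sequence $D_i^m$ of $m$ independent examples from $p(D\mid\theta_i)$, a member of the hypothesis class $\mathcal C$. Write $D^{sm}$ for the whole training sequence and $\omega=(\theta_1,\dots,\theta_s,\mu)$.

A *strategy* proceeds in rounds. In each round the p-learner sends every agent a hyperparameter value $\mu$ and a number. Agent $i$ returns that many independent draws from $p(\theta\mid D_i^m,\mu)$. The output $\hat\omega$ consists of one draw from each agent and a value $\hat\mu$ selected by the p-learner.

For fixed $D^{sm}$, the *load* of a strategy is
$$\max_i E[\text{number of draws made by agent } i].$$
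Thus HDCB with $N$ iterations has $N$ rounds and load $N$.

Let $m_{\mathcal S}$ be the density of one new example per agent, averaged over the output of a strategy $\mathcal S$ given $D^{sm}$. Let $m^*$ be the same density for NDB. The performance measures of [15] are
$$L(\mathcal S)-L^*=E_{D^{sm}}D(m^*\|m_{\mathcal S}),\qquad d(\mathcal S)=\int|m_{\mathcal S}-m^*|,$$
where $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. We call $\mathcal S$ *exact* if, for every training sequence, it stops almost surely and $\hat\omega$ has the posterior law. Both measures vanish for an exact strategy.

Fix a reference value $\mu_0$, which need not lie in $\mathcal M$, and a constant $c_0>0$. Put
$$P_i=p(\cdot\mid D_i^m,\mu_0),\qquad w(\mu,\theta)=c_0\frac{\pi(\theta\mid\mu)}{\pi(\theta\mid\mu_0)},\qquad z_i(\mu)=\int w(\mu,\theta)P_i(d\theta).$$

**ASSUMPTION 1.** (1) *The density $\pi(\cdot\mid\mu_0)$ is positive. For each $\theta$, the function $w(\cdot,\theta)$ is 1-Lipschitz on $\mathcal M$ with values in $[0,1]$.*

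(2) *There is a known $a\in(0,1)$ such that $z_i(\mu)\ge a$ for all $i$, $\mu$ and $D_i^m$.*

By Bayes' formula, the posterior of $\mu$ is
$$p^*(d\mu)\propto\pi(d\mu)\prod_{i=1}^sz_i(\mu).\tag{1}$$

**EXAMPLE 2.** Suppose that $\theta$ ranges over a compact set and $\pi(\theta\mid\mu)$ is positive and continuous, as in the bounded setting of [15, Theorem 23]. Suppose also that it is Lipschitz in $\mu$, uniformly in $\theta$. For small $c_0$, Assumption 1 holds, and in fact $w\ge a$ pointwise. The constant $a$ is independent of $\mathcal C$ and $m$.

**EXAMPLE 3.** Let $\pi(\theta\mid\mu)$ be Gaussian, with mean and positive variance ranging over a compact set. Choose $\mu_0$ with a strictly larger variance. The density ratio and its $\mu$-gradient are then bounded, so part (1) holds for small $c_0$. If examples take finitely many values, only finitely many functions $z_i$ can occur. Each is continuous and positive, so part (2) holds with $a$ depending on $\mathcal C$ and $m$ but not on $s$. This includes the hierarchical logistic model.

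Two quantities determine the cost. For a function $f$ on $\mathcal M$, let $\|f\|$ be the larger of $\sup|f|$ and its Lipschitz constant. Fix a known function $\varrho$ satisfying
$$\|w(\cdot,\theta)-w(\cdot,\theta')\|\le\varrho(\theta,\theta')\le2.$$
The choice $\varrho\equiv2$ is always allowed. Define
$$V=\sum_{i=1}^s\iint\varrho^2\,dP_i\,dP_i,\qquad
\tau^2=\inf\Big\{v>0:\iint e^{|\mu-\mu'|^2/v}p^*(d\mu)p^*(d\mu')\le2\Big\}.$$
Both depend on the training sequence, and the p-learner knows neither. We always have $V\le4s$ and $\tau^2\le1/\ln2$.

### 2.2. Algorithms

The first ingredient estimates the entire function $\ln z_i$ without bias.

**LEMMA 4.** *There are a smooth function $g$, a number $1\le B\le Ca^{-6}$ with $C$ absolute, and a randomized procedure with the following properties. Given a point $\theta_0$, the procedure first selects an integer $K$ from a fixed distribution with mean 3. From $K$ independent draws from $P_i$, it then constructs a function $\varphi$ on $\mathcal M$ and a number $L_\varphi$ such that*
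$$E\varphi(\mu)=\ln z_i(\mu)-g(w(\mu,\theta_0))\quad\text{for all }\mu,\tag{2}$$
$$\|\varphi\|\le L_\varphi\le B,\qquad EL_\varphi^2\le B^2\int\varrho(\theta,\theta_0)^2P_i(d\theta).\tag{3}$$

(See the Appendix for the proof.) We call $\varphi$, together with $L_\varphi$, a *probe* with *anchor* $\theta_0$.

**DEFINITION 5.** A *stage* with parameters $A\ge1$ and $\lambda\ge2B$ constructs a random map $\Phi:\mathcal M\to\mathcal M$ as follows.

(1) Obtain one draw $\theta_{i0}\sim P_i$ from each agent. It serves as the anchor of all that agent's probes in this stage. Set $H(\mu)=\sum_i g(w(\mu,\theta_{i0}))$.

(2) For each agent, construct a Poisson$(\lambda)$ number of independent probes. Call their union $\tilde\Pi$, and set
$$\tilde h=\frac1\lambda\sum_{\tilde\Pi}\varphi,\qquad
\beta=\frac A\lambda\Big(1+\frac1\lambda\sum_{\tilde\Pi}L_\varphi^2\Big).$$

(3) Draw a center $\zeta$ from the law proportional to $e^{H(\mu)+\tilde h(\mu)}\pi(d\mu)$. Then draw a proposal $y$ from
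$$q(d\mu)\propto e^{H(\mu)+\tilde h(\mu)+\beta|\mu-\zeta|^2}\pi(d\mu).$$

(4) For each agent, construct a Poisson$(2\lambda)$ number of new probes, and give each an independent height $u$, uniform on $[0,2\lambda]$. Call this collection $\Pi$. Let $\Pi_\mu$ consist of its probes with $u\le\lambda+\varphi(\mu)$, with their heights discarded. Set
$$R(\mu)=\sum_{\Pi_\mu}\ln\frac{\lambda+\varphi(y)}{\lambda+\varphi(\mu)}-\tilde h(y)+\tilde h(\mu)+\beta\big(|\mu-\zeta|^2-|y-\zeta|^2\big).\tag{4}$$

(5) Draw $U$ uniformly from $(0,1)$. Put $\Phi(\mu)=y$ if $\ln U\le R(\mu)$, and $\Phi(\mu)=\mu$ otherwise.

The stage *succeeds* if $\ln U\le\inf_\mu R(\mu)$. In that case $\Phi$ is constant.

All the numbers of draws can be selected in advance, so a stage takes one round. It uses $1+9\lambda$ draws from each agent in expectation. Step (3) and the test of success involve only known functions of $d$ variables. Their arithmetic cost is considered in Section 3.3.

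**DEFINITION 6.** The strategy *XDCB*, with parameters $A$ and $\lambda_1\ge2B$, runs independent stages with $\lambda_j=2^{j-1}\lambda_1$ until one succeeds. Let $J$ be the index of that stage, let $y_J$ be its proposal, and let $\Phi_j$ be the map of stage $j$. The p-learner computes
$$\hat\mu=\Phi_1\circ\cdots\circ\Phi_{J-1}(y_J).$$
In one last round, each agent draws $\hat\theta_i$ from $p(\theta\mid D_i^m,\hat\mu)$. The output is $(\hat\theta_1,\dots,\hat\theta_s,\hat\mu)$.

### 2.3. Analysis

Our main result is the following. We write $\log_2^+=\max(0,\log_2)$.

**THEOREM 7.** *Let $0<\delta\le1/4$. There are constants $A$ and $C_1$, depending only on $a$, $d$ and $\delta$, with the following property. Under Assumption 1, for all $s$, $m$ and $\lambda_1\ge2B$, XDCB is exact. In particular,*
$$L(\mathrm{XDCB})-L^*=0,\qquad d(\mathrm{XDCB})=0.$$
*For every training sequence, its load is at most*
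$$C_1(\lambda_1+1+V\tau^2),\tag{5}$$
*and its expected number of rounds is at most*
$$2+2\delta+\Big\lceil\log_2^+\frac{C_1(1+V\tau^2)}{\lambda_1}\Big\rceil.\tag{6}$$

Let $Q_\mu$ denote the law of one agent's sequence $D_i^m$ given $\mu$.

**COROLLARY 8.** (1) *With $\lambda_1=2B$, XDCB has load $O(s)$ and $O(\ln(2s))$ expected rounds on every training sequence.*

(2) *Suppose that, for some $\kappa_0>0$,*
$$D(Q_\mu\|Q_{\mu'})\ge\kappa_0|\mu-\mu'|^2\quad\text{for all }\mu,\mu'\in\mathcal M.\tag{7}$$
*Then $\lambda_1$ can be chosen so that, averaged over the training sequence, the load is $O(1)$ and the expected number of rounds is at most $2+3\delta$. Both $\lambda_1$ and the implied constant depend only on $a,d,\kappa_0,\delta$.*

*Remarks.* (1) If (7) holds for one sample size, it holds for all larger sizes with the same $\kappa_0$. In Example 2, the bounds are therefore uniform in both $s$ and $m$.

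(2) In the hierarchical Bernoulli model of [15, Example 20], the derivative of $\Pr(D=1\mid\mu)$ is the covariance of $\theta$ and $\ln(\theta/(1-\theta))$. This is bounded away from zero. Pinsker's inequality gives (7) for every $m\ge1$.

(3) If $\varrho=O(|\theta-\theta'|)$ and the $P_i$ have variances $O(1/m)$, then $V=O(s/m)$. In the regime $s=\Theta(m)$ used in [15], the load is then bounded without any identifiability condition.

(4) The load is an expectation for each agent, and the busiest agent in a given run makes more draws. In Example 2, the variant of Lemma 4 noted in the Appendix makes the expected maximum $O(\lambda+\ln s)$ per stage.

Call a strategy *universally exact* if the same p-learner is exact for every hypothesis class. This is the natural requirement for a p-learner that, as in HDCB, is given only the priors. XDCB is universally exact in Example 2.

**THEOREM 9.** *Let $\mathcal M$ be an interval containing $\mu_0$, and let*
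$$\pi(\theta\mid\mu)=e^{\mu T(\theta)-\psi(\mu)}\pi_0(\theta),$$
*where $T$ is bounded and nonconstant. Take $\varrho(\theta,\theta')=|T(\theta)-T(\theta')|/\sup|T|$, which is allowed for small $c_0$. Then every universally exact strategy has load at least $c(1+V\tau^2)$ on every training sequence. The constant $c>0$ depends only on the family $\pi(\theta\mid\mu)$.*

For these priors, XDCB with $\lambda_1=2B$ is thus optimal up to a constant factor on each individual training sequence.

**EXAMPLE 10.** Let $\theta\in\{-1,0,1\}$ and $\pi(\theta\mid\mu)\propto e^{\mu\theta}$, with $\mu$ uniform on $[-1/2,1/2]$. Suppose that each agent's data reveal only that $\theta_i^2=1$. The posterior density is proportional to $(2\cosh\mu/(1+2\cosh\mu))^s$, which is even and increasing in $|\mu|$. Hence $V\tau^2=\Theta(s)$, and the optimal load is $\Theta(s)$.

HDCB is exponentially slower here. When $\mu\ge1/4$, its agents' draws have mean $\tanh\mu\ge\tanh(1/4)>\psi'(1/4)$. By Hoeffding's inequality, except with probability $e^{-cs}$, the next conditional log-density of $\mu$ has slope at least $cs$ on $[-1/2,1/4+c]$. So HDCB leaves $[1/4,1/2]$ with exponentially small probability per iteration, although that interval has posterior mass at most $1/2$.

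Three lemmas are needed for Theorem 7. In them the training sequence is fixed. Given the anchors of a stage, let $\Lambda$ be the sum over agents of the laws of their probes, and put
$$h(\mu)=\int\varphi(\mu)\,d\Lambda,\qquad Q=\int L_\varphi^2\,d\Lambda.$$
Then $\tilde\Pi$ and $\Pi$ are independent Poisson processes with intensities $\lambda\Lambda$ and $\Lambda\otimes du$. By (1)–(3),
$$p^*(d\mu)\propto e^{H(\mu)+h(\mu)}\pi(d\mu),\qquad EQ\le B^2V.\tag{8}$$

**LEMMA 11.** *If $\mu\sim p^*$ is independent of a stage, then $\Phi(\mu)\sim p^*$.*

*Proof.* Condition on the anchors, $\tilde\Pi$ and $\zeta$. Given $\mu$, the process $\Pi_\mu$ is Poisson with intensity $(\lambda+\varphi(\mu))\Lambda(d\varphi)$. Its density with respect to the Poisson law of intensity $\lambda\Lambda$ is
$$e^{-h(\mu)}\prod_{\Pi_\mu}\big(1+\varphi(\mu)/\lambda\big).$$
The factor $e^{-h(\mu)}$ cancels the unknown factor in (8). Hence the law of $\mu$, given that $\Pi_\mu$ equals a configuration $\mathcal A$, is proportional to
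$$e^{H(\mu)}\prod_{\varphi\in\mathcal A}(\lambda+\varphi(\mu))\,\pi(d\mu).$$
The pair $(y,U)$ is independent of $(\mu,\Pi_\mu)$. Expression (4) is the logarithm of the Metropolis–Hastings ratio for this conditional law and the proposal $q$. The update therefore preserves the conditional law, and so it preserves $p^*$. ∎

**LEMMA 12.** *Let $\xi$ be the sum of a Poisson process of uniformly bounded functions on $\mathcal M$, minus its mean. Suppose that the intensity is finite and that the squared Lipschitz constant has integral at most $b$ against it. Then, for $x\in\mathcal M$ and $t,\gamma>0$,*
$$\Pr\big\{|\xi(\mu)-\xi(x)|>t+\gamma|\mu-x|^2\text{ for some }\mu\big\}\le\frac{Cdb}{\gamma t},$$
*where $C$ is absolute.*

(See the Appendix for the proof.)

The next lemma is the main estimate. The unknown function $h$ cancels from (4), and the quadratic term in the proposal absorbs the remaining errors. This is why no assumption on the shape of the posterior is needed.

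**LEMMA 13.** *A stage fails with probability at most*
$$C\Big(A^{-1/2}+A^{3/2}\,\frac{1+V\tau^2}{\lambda}\Big),\tag{9}$$
*where $C$ depends only on $B$ and $d$.*

*Proof.* Condition on the anchors, and put
$$b=(1+Q)/\lambda,\qquad\gamma=Ab/12,\qquad t=A^{-1/2}.$$
If $\tau>0$, averaging in its definition gives a point $x\in\mathcal M$ with
$$\int e^{|\mu-x|^2/\tau^2}p^*(d\mu)\le2.\tag{10}$$
If $\tau=0$, let $x$ be the single atom of $p^*$. Then $\zeta=y=x$, and Step 2 below is unnecessary.

*Step 1: the first collection of probes.* The variable $\lambda\beta/A$ has mean $1+Q$ and variance at most $B^2Q/\lambda$. The function $\tilde\xi=\tilde h-h$ satisfies the hypothesis of Lemma 12 with bound $b$. By that lemma and Chebyshev's inequality, except with probability $C(1/\lambda+t)$,
$$6\gamma\le\beta\le18\gamma,\qquad|\tilde\xi(\mu)-\tilde\xi(x)|\le t+\gamma|\mu-x|^2\quad\text{for all }\mu.\tag{11}$$

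*Step 2: the center and the proposal.* Given $\tilde\Pi$ satisfying (11), we claim that
$$\gamma|\zeta-x|^2\le t,\qquad\gamma|y-x|^2\le t\tag{12}$$
except with probability $C\gamma\tau^2/t$. We may assume $\gamma\tau^2\le1/100$, since otherwise the claim is trivial.

The law of $\zeta$ is proportional to $e^{\tilde\xi(\mu)-\tilde\xi(x)}p^*(d\mu)$. By (10), (11) and Jensen's inequality, its normalizing constant is at least $e^{-t-\gamma\tau^2}$. Inserting the factor $e^{\beta|\mu-\zeta|^2}\ge1$, which gives $q$, can only increase this constant.

If the first inequality in (12) holds, then $\beta|\mu-\zeta|^2\le36\gamma|\mu-x|^2+36t$. So the law of $\zeta$, and in that case also $q$, has density with respect to $p^*$ at most
$$\exp\big(38t+\gamma\tau^2+37\gamma|\mu-x|^2\big)\le C\exp\big(|\mu-x|^2/(2\tau^2)\big).$$
By (10), each has second moment about $x$ at most $C\tau^2$. Two applications of Markov's inequality prove the claim.

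*Step 3: the second collection of probes.* Condition also on $\tilde\Pi$, $\zeta$ and $y$. This does not change the law of $\Pi$. Define
$$G(\mu)=\sum_{\Pi_y}\ln\big(1+\varphi(\mu)/\lambda\big),\qquad
Z(r)=\sum_{\Pi}L_\varphi\,\mathbf 1\{|u-\lambda-\varphi(y)|\le L_\varphi r\}\quad(0\le r\le1).$$
Each summand of $G$ is $(2L_\varphi/\lambda)$-Lipschitz. A probe belonging to exactly one of $\Pi_\mu$ and $\Pi_y$ is counted in $Z(|\mu-y|)$. Thus, with $r=|\mu-y|$,
$$\sum_{\Pi_\mu}\ln\frac{\lambda+\varphi(y)}{\lambda+\varphi(\mu)}\ge G(y)-G(\mu)-\frac{2rZ(r)}\lambda.\tag{13}$$

Since $v\ln(v/v')\ge v-v'$ for positive $v,v'$,
$$E[G(y)-G(\mu)]=\int(\lambda+\varphi(y))\ln\frac{\lambda+\varphi(y)}{\lambda+\varphi(\mu)}\,d\Lambda\ge h(y)-h(\mu).$$
Lemma 12 applies to $G-EG$ at the point $y$, with bound $(3\lambda/2)(4Q/\lambda^2)\le6b$. Hence, except with probability $Ct$,
$$G(y)-G(\mu)\ge h(y)-h(\mu)-t-\gamma|\mu-y|^2\quad\text{for all }\mu.\tag{14}$$

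The intervals of heights in the definition of $Z$ lie in $[0,2\lambda]$. Therefore $Z$ is a compound Poisson process with $EZ(r)=2Qr$, and $Z(r)/r$ is a nonnegative reverse martingale. By Doob's maximal inequality, except with probability $4Q/(\gamma\lambda)\le48/A$,
$$2rZ(r)/\lambda\le\gamma r^2\quad\text{for all }r\in[0,1].\tag{15}$$

*Step 4: success.* Suppose that (11), (12), (14) and (15) hold. Substituting (13) into (4) gives
$$R(\mu)\ge-3t-2\gamma|\mu-y|^2-\gamma|\mu-x|^2-\gamma|y-x|^2+\beta|\mu-\zeta|^2-\beta|y-\zeta|^2.$$
Also,
$$2|\mu-y|^2+|\mu-x|^2\le6|\mu-\zeta|^2+4|y-\zeta|^2+2|\zeta-x|^2.$$
Since $6\gamma\le\beta\le18\gamma$, it follows that, for every $\mu$,
$$R(\mu)\ge-3t-22\gamma|y-\zeta|^2-2\gamma|\zeta-x|^2-\gamma|y-x|^2\ge-94t.$$
The stage then fails only if $U>e^{-94t}$, which has probability at most $94t$.

Given the anchors, the total failure probability is therefore at most $C(t+1/\lambda+\gamma\tau^2/t)$. Averaging with (8), and using $\tau^2\le1/\ln2$, gives (9). ∎

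*Proof of Theorem 7.* Choose $A$ so that the first term of (9) is at most $\delta/2$. For a suitable constant $C$, every stage with $\lambda\ge\lambda^*=C(1+V\tau^2)$ then fails with probability at most $\delta$. Put $j_0=\lceil\log_2^+(\lambda^*/\lambda_1)\rceil$. Since the stages are independent,
$$\Pr\{J>j_0+k\}\le\delta^k\qquad(k\ge0).$$
Thus $EJ\le j_0+1+2\delta$. There are $J+1$ rounds, which proves (6).

The number of draws in stage $j$ is independent of the event $\{J\ge j\}$. As $2\delta\le1/2$, the load is
$$1+\sum_{j\ge1}\Pr\{J\ge j\}(1+9\lambda_j)\le C(\lambda_1+\lambda^*).$$
This proves (5).

For exactness, imagine that all stages are generated, and let $\mu\sim p^*$ be independent of them. By Lemma 11, $\Phi_1\circ\cdots\circ\Phi_n(\mu)$ has law $p^*$ for every $n$. It equals $\hat\mu$ on $\{J\le n\}$, because $\Phi_J$ is constant. Letting $n\to\infty$ gives $\hat\mu\sim p^*$.

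Under the joint posterior, the $\theta_i$ are independent given $\mu$, with laws $p(\theta\mid D_i^m,\mu)$. The last round therefore gives $\hat\omega$ the joint posterior law. ∎

*Proof of Corollary 8.* Part (1) follows from $V\tau^2\le4s/\ln2$.

For part (2), we show that $E\tau^2\le C/s$. Let $\mu^\circ$ be the true hyperparameter, and let $\bar\mu$ maximize $\sum_i\ln z_i$, which is the log-likelihood up to an additive term free of $\mu$. Given $\mu^\circ$, the summands are independent and $(1/a)$-Lipschitz.

By Hoeffding's lemma and inequality (18) of the Appendix, the centered sum has oscillation greater than $C\sqrt s\,r(1+u)$ on the ball of radius $2r$ about $\mu^\circ$ with probability at most $2e^{-u^2}$. If $r<|\bar\mu-\mu^\circ|\le2r$, then (7) forces this oscillation to be at least $\kappa_0sr^2$. Summing over dyadic radii gives a sub-Gaussian tail for $\sqrt s\,|\bar\mu-\mu^\circ|$. Hence, for some $c>0$,
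$$Ee^{4cs|\bar\mu-\mu^\circ|^2}\le C.$$

A posterior draw has the same joint law with the data as $\mu^\circ$. By the Cauchy–Schwarz inequality, the variable
$$Y=\iint e^{cs|\mu-\mu'|^2}p^*(d\mu)p^*(d\mu')$$
therefore satisfies $EY\le C$. Jensen's inequality gives $\tau^2\le\max(1,\log_2Y)/(cs)$. Consequently $E\tau^2\le C/s$ and $E[V\tau^2]\le C$.

Finally, $\lceil\log_2^+v\rceil\le v$ for $v>0$. A sufficiently large constant $\lambda_1$ thus makes the mean of the last term in (6) at most $\delta$, while the mean of (5) stays bounded. ∎

*Proof of Theorem 9.* Fix the training sequence, and let $n$ be the load. We have $n\ge1$, and we may assume that $n<\infty$ and $V>0$. Define
$$K_i(\eta)=\ln\int e^{\eta T(\theta)}p(D_i^m\mid\theta)\pi_0(\theta)\,d\theta,\qquad v_i=K_i''(\mu_0).$$
Then $V$ is a constant multiple of $\sum_iv_i$. For $\eta\in\mathcal M+[-1,1]$, the corresponding tilted laws have mutually bounded density ratios, because $T$ is bounded. Their variances are therefore comparable:
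$$cv_i\le K_i''(\eta)\le Cv_i.\tag{16}$$

For $0<|\epsilon|\le1$, multiply every agent's likelihood by $e^{\epsilon T(\theta)}$. This is another instance of the learning problem. To realize it, append to each example an independent bit with success probability proportional to $e^{\epsilon T(\theta)/m}$, and let all the observed bits be successes. The new posterior is $p^*_\epsilon\propto e^fp^*$, where
$$f(\mu)=\sum_i\big(K_i(\mu+\epsilon)-K_i(\mu)\big).$$

The laws of one draw by agent $i$ at $\mu$ in the two instances have divergence
$$K_i(\mu+\epsilon)-K_i(\mu)-\epsilon K_i'(\mu)\le Cv_i\epsilon^2.$$
By the chain rule for a stopped adaptive experiment, the divergence between the two transcripts is the expected sum of these divergences under the original instance. It is thus at most $CnV\epsilon^2$. The strategy is exact in both instances, so data processing gives
$$\ln E_{p^*}e^{f-E_{p^*}f}=D(p^*\|p^*_\epsilon)\le CnV\epsilon^2.\tag{17}$$

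By (16), $f'/\epsilon\ge c_1V$ for a constant $c_1>0$. Put $u=c_1V\epsilon$. The functions $u\mu$ and $f(\mu)-u\mu$ are monotone in the same direction. Chebyshev's association inequality, followed by Jensen's inequality, gives
$$E_{p^*}e^{f-E_{p^*}f}\ge E_{p^*}e^{u(\mu-E_{p^*}\mu)}.$$
Together with (17), this yields
$$\ln E_{p^*}e^{u(\mu-E_{p^*}\mu)}\le Su^2,\qquad S=Cn/V,$$
for $|u|\le c_1V$. For larger $|u|$, the left side is at most $|u|\le u^2/(c_1V)$. After enlarging $C$, the bound holds for all $u$.

Let $\mu,\mu'$ be independent posterior draws, and let $X$ be an independent standard normal variable. For $v=11S$,
$$Ee^{(\mu-\mu')^2/v}=Ee^{\sqrt{2/v}\,X(\mu-\mu')}\le Ee^{4SX^2/v}=(1-8/11)^{-1/2}<2.$$
Thus $V\tau^2\le Cn$. Since $n\ge1$, the theorem follows. ∎

## 3. EXTENSIONS

### 3.1. Gaussian Model

In the model of [15, Theorem 26], $D\sim N(\theta_i,\sigma^2)$, $\theta_i\sim N(\mu,\sigma_\theta^2)$ and $\mu\sim N(\nu,\sigma_0^2)$. The hyperparameter is unbounded, but an elementary exact strategy is available.

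**PROPOSITION 14.** *This model has an exact strategy with two rounds and $1+\lceil\sigma^2/(m\sigma_\theta^2)\rceil$ draws per agent. Its running time is $O(s+m)$, which is $O(\sqrt\ell)$ when $s=\Theta(m)$.*

*Proof.* Put $b=\sigma^2/(m\sigma_\theta^2+\sigma^2)$, and let $\bar D$ be the mean of all examples. The posterior of $\mu$ is Gaussian, with precision and mean
$$P=\frac1{\sigma_0^2}+\frac{s(1-b)}{\sigma_\theta^2},\qquad
\frac1P\Big(\frac\nu{\sigma_0^2}+\frac{s(1-b)\bar D}{\sigma_\theta^2}\Big).$$
Request $n=\lceil b/(1-b)\rceil$ draws from each agent at $\mu=0$. Their overall mean $\bar\theta$ has law $N((1-b)\bar D,\ b\sigma_\theta^2/(sn))$. Hence $(\nu/\sigma_0^2+s\bar\theta/\sigma_\theta^2)/P$ is Gaussian with the correct mean and with variance $sb/(n\sigma_\theta^2P^2)\le1/P$.

Add independent Gaussian noise to bring the variance to $1/P$, and send the result to the agents for their final draws. ∎

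### 3.2. Agent-Dependent Bounds

The reference density $\pi(\theta\mid\mu_0)$ can be replaced by any prior under which the agents can run the Gibbs algorithm. The constant $a$ can also depend on the agent's data.

**PROPOSITION 15.** *Suppose that Assumption 1(1) holds for some reference prior, and that agent $i$ announces a number $0<a_i<1$ with $a_i\le\inf_\mu z_i(\mu)$. Put $W=\sum_ia_i^{-6}$. There is an exact strategy whose expected total number of draws is at most $C_dW(1+W\tau^2)$.*

*Proof.* Use Lemma 4 with $a=a_i$ for agent $i$, obtaining $g_i$ and $B_i$. Divide that agent's probes and their bounds by $B_i$, and multiply its Poisson rates by $B_i$. The first identity in (8) is preserved, and now $L_\varphi\le1$ and $Q\le\sum_iB_i\le CW$.

The proofs of Lemmas 11 and 13 use no other properties of the probes. Theorem 7 therefore applies with $B=1$, $\lambda_1=2$, $\delta=1/4$, and $W$ in place of $V$. A stage uses $O(\lambda W)$ draws in total, which gives the bound. ∎

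This covers every hypothesis class when $\pi(\theta\mid\mu)$ is an exponential family and $\mathcal M$ is compact in the interior of its natural parameter space. Choose a polytope inside that space whose interior contains $\mathcal M$, and use the average of its vertex densities as the reference prior. Assumption 1(1) follows from $(1+|T|)e^{\mu\cdot T}\le C\sum_ve^{v\cdot T}$, where $v$ runs over the vertices. Each $z_i$ is continuous and positive, so a suitable $a_i$ exists.

### 3.3. Computation by the P-Learner

We count a real arithmetic operation, the generation of a standard random variable, and the evaluation of a fixed known function as one operation each.

**PROPOSITION 16.** *In addition to Assumption 1, suppose that $\mathcal M$ is a cube and that the prior of $\mu$ has a density bounded above and away from zero. Suppose also that every $\mu$-derivative of $w$ is bounded uniformly in $\theta$. For each $\varepsilon>0$, the guarantees of Theorem 7 can be attained with an expected*
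$$O\big((\lambda_1+1+V\tau^2)s^{1+\varepsilon}+s^{d+\varepsilon}\big)$$
*operations by the p-learner.*

*Proof.* In a stage, put $n=s+(|\tilde\Pi|+|\Pi|)/\lambda$ and $t=A^{-1/2}$. Then $En^p=O(s^p)$ for every fixed $p>0$. By (19) in the Appendix, the derivatives of each positive order of $H$, $\tilde h$ and $G$ have known bounds $O(n)$. Also $\beta=O(n)$.

Piecewise polynomial interpolation of sufficiently high fixed degree approximates these functions within $t$, using $O(n^\varepsilon)$ exact evaluations. Each exact evaluation costs a constant times the number of draws in the stage.

Tabulate the interpolants on $O(n^d)$ cells, small enough that the three functions and $\beta|\mu-\zeta|^2$ vary by at most $t$ on each. This gives envelopes from which $\zeta$ and $y$ can be sampled exactly by rejection, in $O(1)$ expected trials.

It also gives a lower bound for $R$ on each cell. Use (13), with $r$ equal to the largest distance from the cell to $y$. Only probes with $|u-\lambda|\le2B$ contribute to $Z$. Their number is Poisson with mean $O(s)$, and one sort makes all values of $Z$ available.

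Declare success when $\ln U$ is below all the cell bounds. Success still implies that $\Phi$ is constant, so exactness is retained. Step 4 of Lemma 13 loses only an additional $O(t)$, which is absorbed by enlarging the constants. Summing over stages proves the bound. ∎

For a scalar hyperparameter, as in [15], the p-learner's average work under (7) is therefore $O(s^{1+\varepsilon})$.

## 4. CONCLUDING REMARKS

Agents that can only run the Gibbs algorithm are enough to reproduce NDB exactly. In regular models, the expected number of draws is that of a bounded number of HDCB iterations. For the priors of Theorem 9, the optimal load on each training sequence is $\Theta(1+V\tau^2)$.

Three questions are left open.

(1) *Unbounded hyperparameters.* We handle a noncompact $\mathcal M$ only in the Gaussian model. Which tail conditions permit bounded load in general?

(2) *The busiest agent.* Can the expected maximum number of draws over all agents also be bounded independently of $s$?

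(3) *Lower bounds in several dimensions.* Theorem 9 is one-dimensional. Is there a matrix form of $V\tau^2$ that determines the optimal load when $d>1$?

## APPENDIX

*Proof of Lemma 4.* Multiplying $\ln$ by a smooth cutoff gives a function $g$ that is supported in $[a/2,2]$, equals $\ln$ on $[a,1]$, and satisfies $\int(|g|+|g^{(6)}|)\le Ca^{-6}$. Write $g(z)=\int\hat g(v)e^{\mathrm ivz}dv$. Then $\hat g$ decays faster than every power, and
$$|\hat g(v)|\le Ca^{-6}(1+|v|)^{-6}.$$

Draw $v$ from the density $k(v)=\frac32(1+|v|)^{-4}$. Put $\nu=2+v^2$, and draw $K\sim\mathrm{Poisson}(\nu)$. Since $Ev^2=1$, we have $EK=3$. On $[0,1]^K$ define
$$F(x_1,\dots,x_K)=\mathrm{Re}\Big[\frac{e\,\hat g(v)}{k(v)}\prod_{l=1}^K\frac{\nu-1+\mathrm ivx_l}{\nu}\Big].$$
If the $x_l$ are independent with common mean $z$, the product has conditional mean $e^{-1+\mathrm ivz}$ given $v$. Therefore $EF=g(z)$.

Each factor of the product has modulus at most $1-1/(2\nu)$. For $K\ge1$, every partial derivative of order $j\ge1$ consequently satisfies
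$$|\partial^jF|\le\frac{e|\hat g(v)|}{k(v)}\Big(\frac{|v|}\nu\Big)^j\Big(1-\frac1{2\nu}\Big)^{K-j}\le\frac{C_j}{K^j}.\tag{19}$$
The second inequality holds because $(K/\nu)^je^{-K/(2\nu)}$ and $|v|^j|\hat g(v)|/k(v)$ are bounded. For $j=1,2$, the constants are at most $Ca^{-6}$.

Take independent draws $\theta_1,\dots,\theta_K$ from $P_i$, and write $w_l=w(\cdot,\theta_l)$ for $0\le l\le K$. Set
$$\varphi=F(w_1,\dots,w_K)-F(w_0,\dots,w_0).$$
Its mean is $g(z_i)-g(w_0)$, which is (2) because $z_i\in[a,1]$.

If $K=0$, then $\varphi=0$, and we put $L_\varphi=0$. Otherwise,
$$\varphi=\sum_{l=1}^K(w_l-w_0)\int_0^1\partial_lF\big((1-u)w_0+uw_1,\dots,(1-u)w_0+uw_K\big)\,du.$$
By (19) with $j=1,2$, each integral has norm at most $Ca^{-6}/K$. Since $\|ff'\|\le2\|f\|\,\|f'\|$, a suitable $1\le B\le Ca^{-6}$ gives
$$\|\varphi\|\le L_\varphi:=\frac B{2K}\sum_{l=1}^K\varrho(\theta_l,\theta_0)\le B.$$
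Jensen's inequality gives the bound on $EL_\varphi^2$. ∎

*Remark.* When $w\ge a$ pointwise, one can instead take $g=\ln$ and
$$\Pr\{K=j\}=p_j=\tfrac a2\big(1-\tfrac a2\big)^{j-1}\quad(j\ge1),\qquad F=-\frac1{Kp_K}\prod_{l=1}^K(1-x_l).$$
The logarithmic series gives $EF=\ln z$, and bounds of the form $C_j/K^j$ hold on $[a,1]^K$. Only constants depending on $a$ change in the analysis. Apart from the anchor, an agent's number of draws in a stage is now compound Poisson with geometric jumps. Its moment generating function gives the expected maximum $O(\lambda+\ln s)$ stated after Corollary 8.

*Proof of Lemma 12.* We use Dudley's inequality [14, Theorem 8.1.6] in the following form. Let $X$ be a continuous process on a subset of a ball of radius $r$ in $\mathbf R^d$. Suppose that $Ee^{u(X(\mu)-X(\mu'))}\le e^{u^2v|\mu-\mu'|^2/2}$ for all real $u$ and all $\mu,\mu'$. Then
$$\Pr\Big\{\sup_{\mu,\mu'}|X(\mu)-X(\mu')|>C\sqrt v\,r(\sqrt d+u)\Big\}\le2e^{-u^2}\qquad(u\ge0).\tag{18}$$

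Put $S(r)=\sup_{|\mu-x|\le r}|\xi(\mu)-\xi(x)|$. By Jensen's inequality, subtracting an independent copy of $\xi$ can only increase $ES(r)^2$. The difference is a sum over a Poisson process of twice the intensity, with independent uniform signs.

Given the points of that process, (18) applies with $v$ equal to the sum of their squared Lipschitz constants. This sum has mean at most $2b$. Hence
$$ES(r)^2\le Cdb\,r^2.$$

Let $r_0=\sqrt{t/\gamma}$. The event in the lemma implies that $S(r_0)>t$, or that $S(2^{j+1}r_0)>4^jt$ for some $j\ge0$. By Markov's inequality, its probability is at most
$$\frac{Cdb\,r_0^2}{t^2}\Big(1+\sum_{j\ge0}4^{1-j}\Big)\le\frac{C'db}{\gamma t}.\qquad∎$$
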